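# The Price of Incentive Compatibility for Bandit Learning in Housing Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a housing market with known preferences, the top trading cycle mechanism finds the core and cannot be manipulated. We show that these two properties conflict when preferences are learned from bandit feedback, and we determine the trade-off. Consider $N$ players and $T$ rounds, with no assumption on preference gaps. Let $R$ bound the cumulative distance of the matchings from the core, and let $G$ bound what one player can gain by deviating. For $N\ge 20\log T$, the optimal value of $\max\{R,G\}$ is $\tilde\Theta(N^{1/3}T^{2/3})$, and for larger $G\le T$ the optimal $R$ is $\tilde\Theta(\min\{N^{1/3}T^{2/3},NT/\sqrt G\})$. In particular, every algorithm with $R=\mathrm{poly}(N)\sqrt T$ can be manipulated for a nearly linear gain. The lower bound covers all randomized algorithms, centralized or decentralized. For fixed $N$ we give an algorithm with $R,G=O(\sqrt{T\log T})$, and we prove that the hidden factor must grow at least exponentially with $N$.

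## 1 Introduction

In the housing market of Shapley and Scarf (1974), each agent owns one house and may exchange it for another, without money. The Top Trading Cycle (TTC) mechanism has two properties that explain its use. It selects the unique core matching (Roth and Postlewaite 1977), and no agent benefits from misreporting to it (Roth 1982).

Lin (2025) introduced a version of this market in which agents learn their preferences by trying houses. That work attains logarithmic regret when the players follow the algorithm and their utilities are separated by a gap. It closes by asking what can be done when the gap vanishes, and whether players can exploit the learning process.

These two questions are linked. With large gaps, learning ends early and leaves little to exploit. A nearly indifferent player, however, keeps experimenting for a long time. Her choices matter little to her but a great deal to the others, and she can try a house only if the others complete a trading cycle with her. They can therefore control what she learns, and may profit from doing so.

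We measure an algorithm by its cumulative *instability* $R$ and by the largest *gain* $G$ available to a deviating player, both in the worst case over instances. Optimism gives $R=\mathrm{poly}(N)\,\tilde O(\sqrt T)$. Since TTC is strategy-proof, one might expect some algorithm to add the same guarantee for $G$. We show that none does. Our results are the following.

- **An impossibility theorem.** For $N\ge20\log T$, every algorithm has $R=\tilde\Omega(\min\{N^{1/3}T^{2/3},NT/\sqrt G\})$. The proof uses a ring of small markets. Incentive constraints in each one reduce the possible rate of exploration by a constant factor, and these factors multiply.
- **The optimal trade-off.** A UCB algorithm that freezes its indices, together with explore-then-commit, matches this bound in $N$, $T$ and $G$ up to logarithms, for $G$ between $\tilde\Theta(N^{1/3}T^{2/3})$ and $T$.
- **A threshold in market size.** A second algorithm has $R,G=O(\sqrt{N!\,T\log T})$. The optimal exponent of $T$ in $\max\{R,G\}$ is therefore $1/2$ when $N=o(\log T/\log\log T)$, and $2/3$ when $N\ge20\log T$.

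## 2 Related Work

**Bandit Learning in Matching Markets.** Liu, Mania and Jordan (2020) combined upper confidence bounds with deferred acceptance, and Lin (2025) combined them with TTC. Their bounds deteriorate as preference gaps shrink. Jagadeesan et al. (2021) obtained gap-free $\sqrt T$ bounds in two-sided markets by measuring the subsidy needed to stabilize each matching. Our instability measure adapts their idea. Their guarantees assume honest feedback.

**Strategic Players.** Liu, Mania and Jordan (2020) observed that a player can influence the estimates of others, and gave a gap-dependent bound on the benefit. Liu et al. (2021) showed that their decentralized algorithm is incentive compatible when arms share one ranking, but not in general. Kong and Li (2024) designed an algorithm in which no deviation improves a player's final match. These results concern particular algorithms for two-sided markets. We bound the cumulative gain uniformly over instances, and our lower bound applies to every algorithm.

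**Truthful Bandit Auctions.** Deterministic, exactly truthful pay-per-click auctions have regret $\Omega(T^{2/3})$ (Devanur and Kakade 2009; Babaioff, Sharma and Slivkins 2014). Babaioff, Kleinberg and Slivkins (2015) recovered $\sqrt T$ welfare regret by randomizing. We borrow from their work the ideas of monotone confidence bounds and of estimates that reports cannot influence. Kandasamy et al. (2023) proved a $T^{2/3}$ bound for learning VCG allocations and prices, which holds even with honest agents. The barrier found here has a different source. It survives randomization and approximate truthfulness, and it disappears if the players are honest or few.

## 3 Problem Setting

There are $N$ players and $N$ arms, both indexed by $[N]$, and player $i$ owns arm $i$. The utility matrix $U\in[0,1]^{N\times N}$ is unknown and may contain ties. In round $t\le T$ a matching $\mu_t$ is formed. A matched player $i$ privately observes an independent 1-subgaussian reward $X_i(t)$ with mean $U(i,\mu_t(i))$. An unmatched player receives $0$. We view a complete matching as a permutation, with arcs $i\to\mu(i)$, and write $P_\mu$ for its permutation matrix.

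An *algorithm* consists of rules of interaction and a prescribed strategy for each player. It may use a platform, arbitrary messages, shared randomness, and the values of $N$ and $T$. It has access to $U$ only through the rewards. This covers both the centralized and the decentralized model of Lin (2025).

**Definition 1 (Instability).** Let $\mu$ be a complete matching. A *blocking cycle* is a cycle $i_1\to\dots\to i_r\to i_1$ of $r\ge1$ distinct players in which every arc $i\to j$ satisfies $j=\mu(i)$ or $U(i,j)>U(i,\mu(i))$, and at least one arc is of the second kind. Its *strength* is the minimum of $U(i,j)-U(i,\mu(i))$ over arcs of the second kind. The *instability* $d_U(\mu)$ is the largest strength of a blocking cycle, or $0$ if there is none. For an incomplete matching, $d_U(\mu)=1$.

Under strict preferences this is the blocking notion of Roth and Postlewaite (1977), so $d_U$ vanishes exactly at the core matching $\mu^*$ that Lin (2025) uses as a benchmark. Every other matching has instability at least the minimum preference gap $\Delta_{\min}$. With ties, it is the notion of Wako (1999).

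**Definition 2.** An algorithm is an *$(R,G)$-algorithm* if both of the following hold on every instance.

1. When all players follow it, $\mathbb E\sum_{t\le T}d_U(\mu_t)\le R$.
2. When all other players follow it, player $i$ cannot increase $\mathbb E\sum_{t\le T}X_i(t)$ by more than $G$ through any change of strategy, even if she knows $U$.

Under strict preferences, the first condition bounds each player's core regret by $R/\Delta_{\min}$. Throughout, $8\le N\le T$ and $R,G\ge1$. Logarithms are natural, hidden constants are absolute, and a tilde hides powers of $\log T$.

**Offline Top Trading Cycles.** For a real matrix $V$, let $\mathrm{TTC}(V)$ be the outcome of TTC when player $i$ ranks arms by decreasing $V(i,\cdot)$ and breaks ties by index. For complete matchings,

$$d_U(\mu)=2\inf\{\|V-U\|_\infty:\mathrm{TTC}(V)=\mu\},\tag{1}$$

where $\|\cdot\|_\infty$ is the largest absolute entry. Thus instability measures how far the utilities must move for $\mu$ to become the core matching. Appendix A proves (1) and the next lemma, whose first part is the known monotonicity of TTC (see Takamiya 2001). Matrix inequalities are entrywise.

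**Lemma 1.** *Let $\mu=\mathrm{TTC}(V)$ and $\mu'=\mathrm{TTC}(V')$.*

*(i) If every row $i$ of $V'-V$ attains its maximum at $\mu(i)$, then $\mu'=\mu$.*

*(ii) If $V\ge U$, then $d_U(\mu)\le\max_i\,(V-U)(i,\mu(i))$.*

*(iii) If $U\le V\le U+\eta$ and $V'$ differs from $V$ only in row $i$, then $U(i,\mu'(i))\le U(i,\mu(i))+\eta$.*

## 4 Frozen UCB Algorithm

Let $\hat U_s(i,j)$ be the mean of the first $s$ rewards of player $i$ from arm $j$. Define

$$\Lambda=\log(2N^2T^2),\qquad w(s)=\sqrt{2\Lambda/s},\qquad u_s(i,j)=\hat U_s(i,j)+w(s).$$

Our first algorithm makes two changes to centralized UCB. An index may only decrease, and it is frozen after $m$ samples.

> **Algorithm 1: Frozen UCB** (parameter $1\le m\le T$)
>
> 1. The platform sets $V(i,j)=1$ and $T_{i,j}=0$ for all $i,j$.
> 2. In each round it assigns $\mu_t=\mathrm{TTC}(V)$.
> 3. For each assigned pair $(i,j)$ with $T_{i,j}<m$, it increments $T_{i,j}$. Player $i$ reports $u_{T_{i,j}}(i,j)$, and $V(i,j)$ becomes the smaller of its current value and the report.

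A deviating player may report any numbers. A missing report leaves the entry unchanged.

### 4.1 Theoretical Analysis

**Theorem 1.** *Algorithm 1 is an $(R,G)$-algorithm with*

$$R=7N^2\sqrt{\Lambda m}+3T\sqrt{\Lambda/m}+1,\qquad G=N^2m+3T\sqrt{\Lambda/m}+1.$$

For the analysis, draw $T$ rewards for each pair $(i,j)$ in advance, and reveal them in order as the pair is matched. This defines $u_s(i,j)$ even for samples that are never taken. It also couples the honest run with any deviating run. In both runs, the expected total reward of player $i$ is $\mathbb E\sum_tU(i,\mu_t(i))$.

Let $\mathcal F$ be the event that $U\le u_s\le U+2w(s)$ fails for some $s\le T$. Put $\bar V=\min\{1,u_1,\dots,u_m\}$, entrywise.

*Proof of Theorem 1.* By Lemma 2 below, $\mathcal F$ contributes at most $1$ to each bound. Assume that it does not occur.

In the honest run, $V\ge U$ at all times. An entry with counter $s$ exceeds $U$ by at most $2w(s)$, or by at most $1$ if $s=0$. Call a round *active* if some counter increases in it.

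Charge the instability of an active round to an assigned pair with the smallest counter. That counter then increases, so by Lemma 1(ii) the active rounds cost at most

$$N^2\Big(1+\sum_{s=1}^{m-1}2w(s)\Big)\le7N^2\sqrt{\Lambda m}.$$

Each other round costs at most $2w(m)\le3\sqrt{\Lambda/m}$.

A deviating player gains at most $N^2m$ in the first $N^2m$ rounds. We have $U\le\bar V\le U+2w(m)$. By Lemma 3 and Lemma 1(iii), she therefore gains at most $2w(m)$ in each later round. ∎

The two lemmas are proved in Appendix A.

**Lemma 2.** $\mathbb P(\mathcal F)\le1/T$.

**Lemma 3.** *In every round $t>N^2m$, the honest run plays $\mathrm{TTC}(\bar V)$. A run in which player $i$ deviates plays $\mathrm{TTC}(V')$, where $V'$ agrees with $\bar V$ outside row $i$.*

Choosing between Algorithm 1 and explore-then-commit gives the following bound, also proved in Appendix A.

**Corollary 1.** *Let $K_0=(N\Lambda)^{1/3}T^{2/3}$. There is a $(6K_0,4K_0)$-algorithm. For every $G$ with $4K_0\le G\le T$, there is an $(R,G)$-algorithm with*

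$$R=O\Big(\min\Big\{(N\log T)^{1/3}T^{2/3},\ NT\sqrt{\log T/G}\Big\}\Big).$$

## 5 Lower Bound

Fix an $(R,G)$-algorithm with $R<T/20$. All instances in this section have Gaussian rewards of variance $1$. We describe them by the *surplus* $v=5U-1\in[-1,4]^{N\times N}$, and write $d_v=5d_U$. An unmatched player has surplus $-1$. Put

$$\varepsilon=5R/T,\qquad\delta=5G/T,\qquad\Delta=4\varepsilon<1,\qquad L=\lceil\log_2T\rceil.$$

Let $\mu$ be the matching in a uniformly random round, and let $\mathbb P_v$ and $\mathbb E_v$ refer to honest play on instance $v$. We use two consequences of Definition 2:

$$\mathbb E_v\,d_v(\mu)\le\varepsilon,\tag{2}$$

$$\mathbb E_{v'}\,v(i,\mu(i))\le\mathbb E_v\,v(i,\mu(i))+\delta\quad\text{if $v,v'$ differ only in row $i$.}\tag{3}$$

To obtain (3), let player $i$ add $(v'(i,j)-v(i,j))/5$ to each reward from arm $j$ before passing it to her prescribed strategy. The matchings then have the same law as under honest play on $v'$. We say that she *imitates* $v'$.

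**Ring Markets.** Let $n\ge2$ and $k\ge1$ be integers with $2n(k+1)\le N$. Arrange $n$ blocks in a ring. Each block has a *gate* $g$, *testers* $b_1,\dots,b_k$, *relays* $c_1,\dots,c_k$ and an *exit* $h$. Write $g^+$ for the gate of the next block.

Every player has surplus $0$ for her own arm. The table lists further surpluses, and all remaining ones equal $-1$. This includes those of any players outside the blocks.

| Player | Surpluses |
|---|---|
| gate $g$, if open | $4$ for each $b_\alpha$; $2$ for $g^+$; $1$ for $h$ |
| gate $g$, if closed | $4$ for each $b_\alpha$ |
| tester $b_\alpha$ | $-\Delta$ for each $c_\beta$ |
| relay $c_\beta$ | $1$ for $h$ |
| exit $h$ | $1$ for $g^+$; $\theta\in[-1,2]$ for $g$ |

A block is in state $O_\theta$ if its gate is open and its exit has parameter $\theta$. It is in state $A$ if its gate is closed and $\theta=-1$. We write $B$ for $O_2$. A vector $\sigma$ of $n$ states specifies an instance.

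Call a matching *regular* if $d_v(\mu)<1$, and *crossing* if some player in a block receives an arm from another block. Define

$$x(\sigma)=\mathbb P_\sigma(\mu\text{ is regular and crossing}).$$

A regular crossing matching contains a cycle around the whole ring (Lemma 6 in Appendix B). This cycle passes each block either *directly*, by $g\to g^+$, or by a *detour* $g\to b_\alpha\to c_\beta\to h\to g^+$.

In state $A$ the passage must be a detour, which the gate values highly. In state $B$ it must be direct, which deprives the exit of her trade with the gate. So the gate is tempted to imitate $A$, and the exit is tempted to hide $B$. To keep both honest, the algorithm has to trade around the ring more often in the intermediate states.

**Lemma 4 (One Block).** *Fix the states of all blocks but one, and regard $x$ as a function of the remaining state. With $\xi=(L+6)(\varepsilon+\delta)$,*

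$$x(O_{-1})+\sum_{r=0}^{L}2^{-r}x(O_{2^{-r}})\ \ge\ 2x(A)+2x(B)-\xi.$$

The weights sum to less than $3$ on the left and to $4$ on the right. Repeating this loss in every block will force some $x(\sigma)$ to be small. Learning prevents that, because in regular matchings the testers of an $A$-block can try the relays' arms only when the ring trades.

**Lemma 5 (Forced Exploration).** *Every $\sigma\in\{A,B\}^n$ satisfies*

$$x(\sigma)\ge\frac{k^2T}{64\,nR^2}-k\varepsilon.$$

Both lemmas are proved in Appendix B. They give our main theorem.

**Theorem 2.** *Let $n\ge2$, $k\ge1$ and $2n(k+1)\le N$. Every $(R,G)$-algorithm with $R<T/20$ satisfies*

$$\frac{k^2T^2}{64\,nR^2}\ \le\ \Big(\frac34\Big)^nT+5(\log_2T+7)(R+G)+5kR.$$

*Proof.* Let $\lambda$ be the distribution on states that gives probability $2^{-r}/3$ to $O_{2^{-r}}$ for $0\le r\le L$, and the remaining probability to $O_{-1}$. This remainder exceeds $1/3$.

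Draw the states of the blocks independently, with blocks $1,\dots,s$ uniform on $\{A,B\}$ and the others distributed as $\lambda$. Let $F_s$ be the expectation of $x(\sigma)$. Applying Lemma 4 to block $s$ and averaging over the other blocks gives $3F_{s-1}\ge4F_s-\xi$. Equivalently,

$$F_s-\xi\le\tfrac34(F_{s-1}-\xi).$$

Since $F_0\le1$, we obtain $F_n\le(3/4)^n+\xi$. Lemma 5 bounds $F_n$ from below. Multiplying by $T$ completes the proof. ∎

**Corollary 2.** *If $N\ge20\log T$, every $(R,G)$-algorithm satisfies*

$$R=\Omega\Big(\min\Big\{\frac{N^{1/3}T^{2/3}}{\log T},\ \frac{NT}{\sqrt G\,\log^2T}\Big\}\Big),\qquad\max\{R,G\}=\Omega\Big(\frac{N^{1/3}T^{2/3}}{\log T}\Big).$$

*Proof.* Both claims hold if $R\ge T/20$, because $N\le T$. Otherwise take $n=\lceil\log_{4/3}T\rceil\le5\log T$ and $k=\lfloor N/(2n)\rfloor-1$. Since $N\ge4n$, we have $k\ge\max\{1,N/(6n)\}$. Theorem 2 gives

$$\frac{N^2T^2}{\log^3T}=O\big(NR^3+R^2G\log T\big).\tag{4}$$

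The first claim follows by considering the larger term on the right. The second follows from $\log T\le N$. ∎

Corollaries 1 and 2 match up to logarithmic factors. At $G=T$ the incentive constraint is vacuous, and the optimal instability is $\tilde\Theta(\min\{N\sqrt T,N^{1/3}T^{2/3}\})$.

Now take $N=\lceil20\log T\rceil$ and any algorithm with $R\le\mathrm{poly}(N,\log T)\sqrt T$. For large $T$, the first term on the right of (4) is negligible, so

$$G\ge T/\mathrm{polylog}(T).$$

By Theorem 1, this applies to UCB without freezing, which is Algorithm 1 with $m=T$.

**Remark 1.** The deviations in the proof only subtract constants from the rewards of at most two arms. Ties are not essential either. The law of the matchings is continuous in $U$ in total variation (Lemma 8), and $d_U$ is continuous in $U$ by (1). So if Definition 2 holds for all instances with strict preferences, then (2) and (3) hold for all instances, and the same lower bounds follow.

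## 6 Square-Root Algorithm for Small Markets

The term $(3/4)^nT$ in Theorem 2 leaves room for a better rate when $N$ is small. To achieve it, we make every round, including every exploration round, a run of TTC in which a player can influence only her own row.

> **Algorithm 2: TTC with Rotating Bonuses**
>
> Set $V^0\equiv1$. For $\ell=0,1,2,\dots$, until round $T$:
>
> 1. Let $m_\ell=\lceil32\Lambda4^\ell\rceil$.
> 2. For each of the $N!$ permutations $\pi$, in a fixed order, play $\mathrm{TTC}(V^\ell+2^{1-\ell}P_\pi)$ for $m_\ell$ rounds.
> 3. For each pair $(i,j)$ used in this phase, player $i$ reports $u_{m_\ell}(i,j)$. Let $V^{\ell+1}(i,j)$ be the point of $[V^\ell(i,j)-2^{-\ell},\,V^\ell(i,j)]$ nearest to the report. All other entries are unchanged.

**Theorem 3.** *Algorithm 2 is a $(K,K)$-algorithm with $K=40\sqrt{N!\,\Lambda T}+1$.*

*Proof.* We first show that, whatever the reports, every matching played in phase $\ell+1$ was also played in phase $\ell$. Let $\mu=\mathrm{TTC}(V^{\ell+1}+2^{-\ell}P_\pi)$. Since $0\le V^\ell-V^{\ell+1}\le2^{-\ell}$, the matrix

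$$(V^\ell+2^{1-\ell}P_\mu)-(V^{\ell+1}+2^{-\ell}P_\pi)$$

is at least $2^{-\ell}$ on the pairs of $\mu$ and at most $2^{-\ell}$ elsewhere. By Lemma 1(i), $\mu=\mathrm{TTC}(V^\ell+2^{1-\ell}P_\mu)$, and this matching was played in phase $\ell$.

Next, use the reward table of Section 4.1 to define $\bar V^\ell$. Start from $\bar V^0\equiv1$ and apply step 3, with honest reports, to *every* pair in every phase. These matrices do not depend on anyone's strategy.

By the first step, each pair is used in an initial segment of the phases. For an honest player, its entry in $V^\ell$ agrees with $\bar V^\ell$ throughout that segment. After its last update, the entry stays constant while $\bar V^\ell$ can only decrease. Hence, on honest rows, $V^\ell\ge\bar V^\ell$, with equality on all pairs used in phase $\ell$. By Lemma 1(i), replacing the honest rows of $V^\ell$ with those of $\bar V^\ell$ changes no matching.

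The pair $(\ell,\pi)$ in force at round $t$ depends only on $t$. Put $W_t=\bar V^\ell+2^{1-\ell}P_\pi$. We have shown that the honest run plays $\mathrm{TTC}(W_t)$. If player $i$ deviates, the run plays TTC on a matrix that agrees with $W_t$ outside row $i$.

Outside $\mathcal F$, we claim that $U\le\bar V^\ell\le U+2^{-\ell}$. This holds for $\ell=0$. The honest report at the end of phase $\ell$ lies in $[U,U+2^{-\ell-1}]$, because $2w(m_\ell)\le2^{-\ell-1}$. By induction, the lower end of the interval in step 3 is at most $U$. So the new entry is the smaller of the report and the old entry, and the claim follows.

Thus $U\le W_t\le U+3\cdot2^{-\ell}$. By Lemma 1(ii) and (iii), the instability and the gain in round $t$ are each at most $3\cdot2^{-\ell}$. A round $t$ in phase $\ell$ satisfies

$$t\le N!\sum_{r\le\ell}m_r\le44\,N!\,\Lambda4^\ell.$$

Both totals are therefore at most $\sum_{t\le T}3\sqrt{44\,N!\,\Lambda/t}\le40\sqrt{N!\,\Lambda T}$. The event $\mathcal F$ adds at most $1$. ∎

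**Corollary 3.** *Let $K^*$ be the infimum of the $K\ge1$ for which a $(K,K)$-algorithm exists. There are absolute constants $c,C>0$ such that, for all $8\le N\le T$,*

$$c\min\Big\{1.03^N\sqrt T,\ \frac{N^{1/3}T^{2/3}}{\log T}\Big\}\le K^*\le C\min\Big\{\sqrt{N!\,T\log T},\ (N\log T)^{1/3}T^{2/3}\Big\}.$$

*Proof.* The upper bound is Theorem 3 together with Corollary 1. For the lower bound, Corollary 2 covers $N\ge20\log T$, and the case $K\ge T/20$ is immediate. Otherwise apply Theorem 2 with $k=1$ and $n=\lfloor N/4\rfloor$:

$$\frac{T^2}{64\,nK^2}\le(3/4)^nT+O(K\log T).$$

If the first term on the right is the larger, then $K=\Omega((4/3)^{n/2}\sqrt{T/n})=\Omega(1.03^N\sqrt T)$, since $(4/3)^{1/8}>1.03$. If the second is the larger, then $K^3=\Omega(T^2/(N\log T))=\Omega(NT^2/\log^3T)$, since $N<20\log T$. ∎

## 7 Conclusion and Discussion

Learning the core at the rate $\mathrm{poly}(N)\sqrt T$ necessarily exposes a housing market to nearly linear gains from manipulation. Once there are logarithmically many players, explore-then-commit minimizes the larger of instability and gain, up to logarithms. Much smaller markets admit $\sqrt T$ bounds on both. Three questions remain open.

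**The Exact Threshold.** Our bounds on the factor multiplying $\sqrt T$ are $1.03^N$ and $\sqrt{N!\log T}$. They locate the critical market size only up to a factor of order $\log\log T$.

**The Weak Core.** If every member of a blocking cycle must gain strictly, several matchings can be unblocked even under strict preferences. Our upper bounds hold for this weaker goal. Our lower bound uses cycles in which some members keep their assigned arms, so its proof does not cover that goal.

**Other Regimes.** We have not determined the optimal instability for $G$ far below $N^{1/3}T^{2/3}$. Our algorithms also use a platform and a known horizon, and we do not know whether decentralized algorithms attain the same trade-off.

## Appendix A: Proofs for the Upper Bounds

### A.1 Proof of Equation (1) and Lemma 1

Let $\eta>d_U(\mu)$ and $V=U+\eta P_\mu-\eta/2$, so that $\|V-U\|_\infty=\eta/2$. A cycle blocking $\mu$ under the rankings of $V$ would have strength at least $\eta$ under $U$. So there is none, and $\mathrm{TTC}(V)=\mu$ by Lemma 7. Conversely, if $\|V-U\|_\infty<d_U(\mu)/2$, the strongest blocking cycle under $U$ also blocks under $V$. This proves (1).

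(i) Any arm that player $i$ ranks above $\mu(i)$ under $V'$ is also ranked above $\mu(i)$ under $V$. So $\mu$ has no blocking cycle under the rankings of $V'$, and Lemma 7 applies.

(ii) Let $\eta$ be the stated maximum. If $U(i,j)>U(i,\mu(i))+\eta$, then $V(i,j)>V(i,\mu(i))$. A cycle of strength greater than $\eta$ would therefore block $\mu$ under $V$, which is impossible.

(iii) Strategy-proofness gives the middle inequality in

$$U(i,\mu'(i))\le V(i,\mu'(i))\le V(i,\mu(i))\le U(i,\mu(i))+\eta.\qquad∎$$

### A.2 Proof of Lemma 2

The subgaussian tail bound gives $\mathbb P(|\hat U_s(i,j)-U(i,j)|>w(s))\le2e^{-\Lambda}$. A union bound over the $N^2T$ triples $(i,j,s)$ gives $1/T$. ∎

### A.3 Proof of Lemma 3

Any run has at most $N^2m$ active rounds. After a round that is not active, nothing changes. So in every round $t>N^2m$, all assigned pairs have counter $m$.

The row of an honest player in $V$ then equals her row in $\bar V$ at her assigned arm, and is at least as large elsewhere. By Lemma 1(i), replacing all honest rows with those of $\bar V$ preserves the matching. ∎

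### A.4 Proof of Corollary 1

In explore-then-commit, the platform plays each of the $N$ cyclic shifts for $m$ rounds. If any rounds remain, it collects the reports $u_m$ and plays $\mathrm{TTC}(u_m)$ from then on. The exploration rounds do not depend on reports. By Lemmas 1 and 2, the gain is at most $3T\sqrt{\Lambda/m}+1$ and the instability is at most $Nm+3T\sqrt{\Lambda/m}+1$.

Take $m=\lceil K_0/N\rceil$. Since $N\le K_0$ and $K_0^3=N\Lambda T^2$, we have $Nm\le2K_0$ and $T\sqrt{\Lambda/m}\le K_0$. This gives a $(6K_0,4K_0)$-algorithm.

If $4K_0\le G<16NK_0$, then $K_0\le4NT\sqrt{\Lambda/G}$, so this algorithm suffices.

If $G\ge16NK_0$, use Algorithm 1 with $m=\lfloor G/(2N^2)\rfloor\ge G/(4N^2)$. Then

$$T\sqrt{\Lambda/m}\le2NT\sqrt{\Lambda/G}\le K_0/2.$$

The gain is at most $G/2+3K_0/2+1\le G$. The instability is $O(N\sqrt{\Lambda G}+NT\sqrt{\Lambda/G})$. This is $O(NT\sqrt{\Lambda/G})$ because $G\le T$, and by the display it is also $O(K_0)$. ∎

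## Appendix B: Proofs for the Lower Bound

By (2) and Markov's inequality, $\mathbb P_v(d_v(\mu)\ge z)\le\varepsilon/z$ for every $z>0$. In particular, $\mu$ is irregular with probability at most $\varepsilon$.

### B.1 Regular Matchings

**Lemma 6.** *Let $\mu$ be a regular matching in a ring market.*

*(a) It is complete, and every player has surplus greater than $-1$.*

*(b) If it is crossing, exactly one of its cycles meets more than one block. This ring cycle passes every block, either directly or by a detour. It passes $A$-blocks by a detour and $B$-blocks directly.*

*(c) In a block in state $A$ or $O_{-1}$, every player who is not on a ring cycle keeps her own arm.*

*Proof.* (a) An incomplete matching has $d_v=5$. A player with surplus $-1$ forms a blocking cycle of strength $1$ by taking back her own arm.

(b) By (a), every arc of $\mu$ that leaves a block ends at the next gate. A cycle with such an arc must visit all gates in order, so there is only one such cycle. Between $g$ and $g^+$ it follows the direct arc, a detour, or the path $g\to h\to g^+$. A closed gate allows only a detour.

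Suppose that a player $i$ prefers arm $j$ to $\mu(i)$, and that $j$ lies on her cycle in $\mu$. Then $j\to\mu(j)\to\dots\to i\to j$ is a blocking cycle of strength $v(i,j)-v(i,\mu(i))$. This rules out $g\to h\to g^+$, where the gate would gain $1$ from $g^+$. It also rules out a detour in state $B$, where the exit would gain $1$ from $g$.

(c) In these states, the arcs of surplus greater than $-1$ between distinct members of the block form an acyclic graph. ∎

### B.2 Proof of Lemma 4

Let $y$ be the probability, in state $O_{-1}$, that $\mu$ is regular and crossing and passes this block by a detour.

**The gate.** In state $O_{-1}$, a regular matching gives the gate surplus $4$ on a detour, $2$ on a direct passage, and $0$ otherwise. Her expected surplus is at most

$$4y+2\big(x(O_{-1})-y\big)+4\varepsilon.$$

State $A$ differs from $O_{-1}$ only in her row. By Lemma 6, imitating $A$ gives her expected surplus at least $4x(A)-\varepsilon$. Inequality (3) yields

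$$y+x(O_{-1})\ge2x(A)-3(\varepsilon+\delta).\tag{5}$$

**The exit.** Let $\Phi(\theta)$ be her expected surplus under honest play in state $O_\theta$. We use a discrete form of the envelope argument (Myerson 1981), doubling $\theta$ at each step so that the errors stay small.

First, let the exit with parameter $2^{-L}$ imitate $O_{-1}$. A matching that is regular for $O_{-1}$ gives her $g^+$ on a detour and her own arm otherwise. Hence

$$\Phi(2^{-L})\ge y-\varepsilon-\delta.\tag{6}$$

Second, let $0<\theta\le1$. Consider a non-crossing matching with $d_v(\mu)<\theta$ in state $O_\theta$. It is regular. If $\mu(h)\ne g$, then $h$ keeps her own arm. So does $g$, because by Lemma 6(a) no other player can hold arm $g$. But then $g\to h\to g$ blocks with strength $\min\{1,\theta\}=\theta$, a contradiction. Therefore

$$\mathbb P_{O_\theta}(\mu(h)=g)\ge1-x(O_\theta)-\varepsilon/\theta.$$

The exit with parameter $2\theta$ obtains exactly $\Phi(\theta)+\theta\,\mathbb P_{O_\theta}(\mu(h)=g)$ by imitating $O_\theta$. By (3),

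$$\Phi(2\theta)\ge\Phi(\theta)+\theta\big(1-x(O_\theta)\big)-\varepsilon-\delta.\tag{7}$$

Third, a regular crossing matching passes a block in state $B=O_2$ directly. Arms $g$ and $g^+$ then go to other players, so the exit keeps her own arm. Her surplus never exceeds $2$, so

$$\Phi(2)\le2\big(1-x(B)\big).\tag{8}$$

Sum (7) over $\theta=2^{-L},\dots,\tfrac12,1$, and apply (6) and (8). These values of $\theta$ sum to $2-2^{-L}$, and $2^{-L}\le1/T\le\varepsilon$. We obtain

$$\sum_{r=0}^L2^{-r}x(O_{2^{-r}})\ge y+2x(B)-(L+3)(\varepsilon+\delta).$$

Adding (5) cancels $y$ and proves the lemma. ∎

### B.3 Proof of Lemma 5

We use a change of measure in the manner of Auer et al. (2002). Let $\mathcal C$ be the event that $\mu$ is crossing. For $\alpha,\beta\in[k]$, form the instance $\sigma^{\alpha\beta}$ from $\sigma$ by raising $v(b_\alpha,c_\beta)$ from $-\Delta$ to $\Delta$ in every $A$-block.

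**The ring must trade in $\sigma^{\alpha\beta}$.** Suppose that a non-crossing matching has $d_v(\mu)<\Delta$ in this instance. It is complete, and every player has surplus greater than $-\Delta$, since otherwise she would block alone.

As in Lemma 6(c), all members of an $A$-block keep their own arms. In a $B$-block all testers keep their own arms, so the gate has surplus at most $1$.

Now take the ring cycle that passes $B$-blocks directly and $A$-blocks through $b_\alpha$ and $c_\beta$. Its testers gain $\Delta$ and its other members gain at least $1$. This contradicts $d_v(\mu)<\Delta$. Hence every matching with $d_v(\mu)<\Delta$ is regular and crossing, and

$$\mathbb P_{\sigma^{\alpha\beta}}(\mu\text{ is regular and crossing})\ge1-\varepsilon/\Delta=3/4.\tag{9}$$

**The case where $\sigma$ has an $A$-block.** Under $\sigma$, a crossing matching is either irregular or gives some tester surplus $-\Delta$. In both cases $d_v(\mu)\ge\Delta$. So

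$$x(\sigma)\le\mathbb P_\sigma(\mathcal C)\le1/4.\tag{10}$$

By (9), (10) and Pinsker's inequality, $\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^{\alpha\beta}})\ge1/2$.

Let $M_{\alpha\beta}$ count the matches of $b_\alpha$ to $c_\beta$, summed over all rounds and all $A$-blocks. The changed reward means differ by $2\Delta/5=8R/T$. By Lemma 8,

$$\frac{32R^2}{T^2}\,\mathbb E_\sigma M_{\alpha\beta}\ge\frac12.$$

By Lemma 6, a regular round contributes at most $n$ to $\sum_{\alpha,\beta}M_{\alpha\beta}$ if it is crossing, and nothing otherwise. An irregular round contributes at most $nk$. Summing over the $k^2$ pairs gives

$$\frac{k^2T^2}{64R^2}\le\sum_{\alpha,\beta}\mathbb E_\sigma M_{\alpha\beta}\le nT\big(x(\sigma)+k\varepsilon\big),$$

which is the claim.

**The case $\sigma=(B,\dots,B)$.** Here $\sigma^{\alpha\beta}=\sigma$, so (9) gives $x(\sigma)\ge3/4$. By (10), this exceeds $x(A,\dots,A)$, for which the claim has been proved. ∎

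## Appendix C: Technical Lemmas

**Lemma 7 (Roth and Postlewaite 1977; Roth 1982).** *For strict rankings, the outcome of TTC is the unique complete matching with no blocking cycle. No player obtains an arm that she ranks higher by submitting a different ranking.*

**Lemma 8 (Lattimore and Szepesvári 2020, Chapters 14 and 15; multi-player form in Lin 2025).** *Run one algorithm on two instances $U$ and $U'$ with unit-variance Gaussian rewards. If $M(i,j)$ counts the matches of player $i$ to arm $j$, the laws of the two histories satisfy*

$$\mathrm{KL}(\mathbb P_U,\mathbb P_{U'})=\frac12\sum_{i,j}\mathbb E_U[M(i,j)]\,\big(U(i,j)-U'(i,j)\big)^2.$$

*Moreover, Pinsker's inequality gives $\mathrm{KL}(\mathbb P_U,\mathbb P_{U'})\ge2\big(\mathbb P_U(E)-\mathbb P_{U'}(E)\big)^2$ for every event $E$ determined by the history and independent randomness.*
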